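# Nearest-Point Forcing Decoders for Stable Latent-Space Control of Underactuated Coupled Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent controllers built on Coupled Oscillator Networks (CONs) compute a force and pass it to a decoder trained as a left inverse of the input map. When there are more oscillators than inputs, this training leaves the decoder undetermined at almost every force. We ask which left inverse should be used. We take the CON as the plant, with a Lipschitz input map on a compact convex set and positive scalar gains.

(i) PD control with potential force compensation is Input-to-State Stable for every CON and every target if and only if the decoder selects a nearest attainable force.

(ii) With that decoder, a radially saturated PID regulates every reachable target globally, provided the integral gain is below an explicit bound that is independent of the input map. With the original elementwise saturation, small integral gains achieve this for every input map if and only if the stiffness matrix is diagonally dominant.

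(iii) If the attainable forces form a nonconvex set, no continuous left inverse has the property in (i). Every locally Lipschitz one then has, for some CON, an equilibrium at the target that is unstable for all PID gains.

Uniqueness rests on a rigidity theorem: every monotone idempotent map of $\mathbb R^n$ selects subgradients of a convex function.

## 1 Introduction

Stölzle and Della Santina [1] learn robot dynamics from images with a CON, prove Input-to-State Stability (ISS) of the network, and control it in latent space. Their controller computes a force $\tau\in\mathbb R^n$, whereas the robot accepts an input $u\in\mathbb R^m$ that produces the force $g(u)$. They connect the two with a *forcing decoder* $\eta$, trained so that $\eta(g(u))\approx u$. Their control experiments have $n=m$, and they leave $n\ne m$ open. Their prediction benchmarks, however, use larger latent spaces, such as $n=8$ for $m=2$.

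For $n>m$, feedback moves $\tau$ off the image of $g$, where the training loss says nothing. Even for $g(u)=(u,0)$, all decoders $\eta(\tau)=\tau_1+a\tau_2$ have zero loss. We therefore ask: *which left inverses carry the stability of the network over to the closed loop?* The loss does not involve the network's mass, damping or stiffness, so we first seek decoders that work for every CON. We then consider decoders tailored to one network.

Stability results exist for saturated PID control of soft robots [2] and for control of learned Lagrangian latent models [3]. In both, the input enters linearly. Least-squares control allocation is standard [4], and so is integral control with projection onto a convex set [5]. Closest to our positive results, Almuzakki, Jayawardhana and Tanwani [6] obtain practical stability of passive systems from static nearest-neighbor feedback over a finite input set. We obtain exact global regulation with integral action over arbitrary compact force sets. We also show that the nearest-point rule is *necessary* for the guarantee in (i).

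Our sufficiency proofs combine two classical ideas. Nearest-point maps select subgradients of a convex function even when the set is nonconvex [7], and such nonlinearities admit Popov and Zames–Falb multipliers [8, 9]. For necessity we must show that a discontinuous monotone map has a potential. Saks and Yu [10] proved this for maps with finite range, and Archer and Kleinberg [11] for maps with no local circulation. Theorem 1 shows that idempotence suffices, whatever the range.

## 2 The forcing decoder that preserves Input-to-State Stability (ISS)

**Formulation.** In the $\mathcal W$-coordinates of [1], a CON with a disturbance force $d$ is

$$M\ddot z+D\dot z+\nabla U(z)=g(u)+d,\qquad \nabla U(z)=Kz+\tanh(z+b),\tag{1}$$

where $M,D,K\succ0$ are symmetric. We write $\lambda_{\rm m}$ for the smallest eigenvalue and set $L=\|K\|+1$. Then $K\preceq\nabla^2U\preceq LI$, so $\nabla U$ is a diffeomorphism of $\mathbb R^n$.

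The map $g$ is Lipschitz on a compact convex set $\mathcal U\subset\mathbb R^m$, and $G=g(\mathcal U)$ is the set of attainable forces. A target $z^{\rm d}$ is *reachable* if $\nabla U(z^{\rm d})\in G$. With $e=z-z^{\rm d}$ and $v=\dot z$, the controller of [1] is

$$u=\eta(\tau),\qquad \tau=\zeta-k_{\rm p}e-k_{\rm d}v,\qquad \dot\zeta=-k_{\rm i}\,\sigma(e),\qquad \sigma(e)=\tanh(\upsilon e)/\upsilon .\tag{2}$$

Here $\upsilon>0$, and our $k_{\rm i}$ is $\upsilon$ times the integral gain of [1]. Potential force compensation is the choice $\zeta(0)=\nabla U(z^{\rm d})$. We impose it when $k_{\rm i}=0$ and allow any $\zeta(0)$ otherwise. Unless stated otherwise, $k_{\rm p},k_{\rm d}>0$ are scalars, and $\theta=k_{\rm d}/k_{\rm p}$.

A decoder $\eta:\mathbb R^n\to\mathcal U$ acts on the network through $\Pi=g\circ\eta$. It is *exact* if $\Pi(\gamma)=\gamma$ for all $\gamma\in G$, which holds when the training loss vanishes. It has *excess* at most $\delta$ if

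$$\tfrac12|\tau-\Pi(\tau)|^2\le\tfrac12\operatorname{dist}(\tau,G)^2+\delta\qquad\text{for all }\tau .$$

A *nearest-point decoder* has excess zero. Ties may be broken arbitrarily.

Since $\Pi$ may jump, we use Krasovskii solutions. For almost every $t$, the applied force $f(t)$ lies in $\bigcap_{r>0}\overline{\operatorname{conv}}\,\Pi(B_r(\tau(t)))$. These solutions exist for all forward time [12] and include all classical ones. We use the convex function [7]

$$\phi(\tau)=\max_{\gamma\in G}\big(\gamma\cdot\tau-\tfrac12|\gamma|^2\big)=\tfrac12|\tau|^2-\tfrac12\operatorname{dist}(\tau,G)^2 ,$$

which satisfies $\gamma\in\partial\phi(\gamma)$ for every $\gamma\in G$.

**Lemma 1.** *Let the decoder have excess at most $\delta$. Along every solution, for almost every $t$,*

$$(f-f')\cdot(\tau-\xi)\ge-\delta\qquad\text{for all }\xi\text{ and all }f'\in\partial\phi(\xi).\tag{3}$$

*If $\xi(t)$ is $C^1$ and $\tau=\xi+\theta\dot\xi$, then $\frac{d}{dt}\phi(\xi)\le f\cdot\dot\xi+\delta/\theta$ almost everywhere.*

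*Proof.* The point $p=\Pi(\tau)$ satisfies $\phi(\xi)\ge p\cdot\xi-\frac12|p|^2\ge\phi(\tau)+p\cdot(\xi-\tau)-\delta$. The outer inequality survives limits and convex combinations, so it holds for $f$. Adding $\phi(\tau)\ge\phi(\xi)+f'\cdot(\tau-\xi)$ gives (3). The function $\phi(\xi(t))$ is locally Lipschitz, and its derivative, where it exists, equals $f'\cdot\dot\xi$ for every $f'\in\partial\phi(\xi)$. The second claim now follows from (3). ∎

**Rigidity of monotone decoders.** A map $\Pi$ is *monotone* if $(\Pi(\tau)-\Pi(\tau'))\cdot(\tau-\tau')\ge0$ for all $\tau,\tau'$. Nearest-point maps are monotone. The following converse assumes no continuity.

**Theorem 1.** *Let $G\subset\mathbb R^n$ be any set, and let $\Pi:\mathbb R^n\to G$ be monotone and fix every point of $G$. Then there is a convex $P:\mathbb R^n\to\mathbb R$ with $\Pi(\tau)\in\partial P(\tau)$ for all $\tau$. If any two points of $G$ are joined by a rectifiable path in $G$, then $\Pi(\tau)$ is a nearest point of $G$ to $\tau$ for every $\tau$.*

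*Proof.* See Appendix A. Idempotence makes the derivative of $\Pi$ symmetric wherever it exists. An area bound then prevents curl from concentrating on the remaining null set. ∎

**Characterization of the decoder.** For $k_{\rm i}=0$, a *rest point* is a solution $z$ of $\nabla U(z)=\Pi\big(\nabla U(z^{\rm d})-k_{\rm p}(z-z^{\rm d})\big)$.

**Theorem 2.** *Fix $g$, an exact decoder, and gains $k_{\rm p},k_{\rm d}>0$, $k_{\rm i}=0$. The following are equivalent.*

*(a) For every CON and every $z^{\rm d}\in\mathbb R^n$, there is at most one rest point.*

*(b) For every CON and every $z^{\rm d}\in\mathbb R^n$, the closed loop is globally ISS with respect to $d$ about an equilibrium $(z^*,0)$.*

*(c) The decoder is a nearest-point decoder.*

*When these hold, $z^*=z^{\rm d}$ for every reachable target.*

*Proof.* (b)⇒(a). Rest points are constant solutions for $d=0$.

(a)⇒(c). The set $G$ is connected by rectifiable paths, so by Theorem 1 it suffices to prove that $\Pi$ is monotone. Suppose that $p_j=\Pi(\tau_j)$ and $(p_1-p_2)\cdot(\tau_1-\tau_2)<0$. Put $h=(\tau_1-\tau_2)/k_{\rm p}$. If all entries of $a\in\mathbb R^n$ are large, then

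$$y=p_2-p_1-\tanh(a+h)+\tanh a$$

satisfies $h\cdot y>0$. Define

$$K=\frac{yy^{\rm T}}{h\cdot y}+I-\frac{hh^{\rm T}}{|h|^2},\qquad\text{so that } K\succ0\text{ and }Kh=y.\tag{4}$$

Set $z_1=K^{-1}(p_1-\tanh a)$, $z_2=z_1+h$ and $b=a-z_1$. Then $\nabla U(z_j)=p_j$. By strong convexity, some $z^{\rm d}$ solves

$$\nabla U(z^{\rm d})+k_{\rm p}z^{\rm d}=\tau_1+k_{\rm p}z_1 .\tag{5}$$

The commanded force at $(z_j,0)$ is then $\tau_j$. Both $z_1$ and $z_2$ are rest points, contradicting (a).

(c)⇒(b). Let $z^*$ minimize the strongly convex function $U(z)+\phi(\zeta-k_{\rm p}(z-z^{\rm d}))/k_{\rm p}$, and let $\tau^*$ be the commanded force at $(z^*,0)$. Optimality means that $f^*=\nabla U(z^*)$ lies in $\partial\phi(\tau^*)$. A reachable target satisfies this condition, so it equals $z^*$.

Put $x=z-z^*$ and $\xi=\tau^*-k_{\rm p}x$, so that $\tau=\xi+\theta\dot\xi$. Let $\psi=\phi(\xi)-\phi(\tau^*)-f^*\cdot(\xi-\tau^*)\ge0$. Lemma 1 gives

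$$v\cdot(f-f^*)\le-\dot\psi/k_{\rm p},\qquad (x+\theta v)\cdot(f-f^*)\le0 .$$

Choose $0<\mu\le1/\theta$ with $\mu M\prec D$. Adding these inequalities with weights $1-\mu\theta$ and $\mu$ gives $(v+\mu x)\cdot(f-f^*)\le-(1-\mu\theta)\dot\psi/k_{\rm p}$. We add the matching multiple of $\psi$ to a skewed energy of the kind used in [1]:

$$V=\tfrac12(v+\mu x)^{\rm T}M(v+\mu x)+\tfrac\mu2x^{\rm T}(D-\mu M)x+U(z)-U(z^*)-f^*\cdot x+\frac{1-\mu\theta}{k_{\rm p}}\,\psi .$$

This function of $(x,v)$ is locally Lipschitz, positive definite and radially unbounded. Subtracting $f^*$ from both sides of (1) and multiplying by $v+\mu x$ yields

$$\dot V\le-v^{\rm T}(D-\mu M)v-\mu\,x^{\rm T}Kx+(v+\mu x)\cdot d$$

almost everywhere. The usual comparison argument [13] gives ISS. ∎

## 3 Saturated integral control with arbitrary actuation

From now on $d=0$. A solution *converges* if $e\to0$, $v\to0$ and $\zeta$ stays bounded. The last condition matters because the controller has $n$ integrators and may have far fewer inputs.

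A *regulated state* is an equilibrium $(e,v,\zeta)=(0,0,\zeta_0)$ with $\Pi(\zeta_0)=\nabla U(z^{\rm d})$. It is *stable* if $\sup_{t\ge0}|e(t)|$ tends to zero, uniformly over solutions, as the initial state tends to it.

Besides the elementwise saturation in (2), we consider the radial saturation $\sigma(e)=e\,\tanh(\upsilon|e|)/(\upsilon|e|)$. For $\kappa>0$, define

$$k_{\rm i}^*(\kappa)=\frac{k_{\rm p}\,\lambda_{\rm m}(D)}{2\|M\|+(\|D\|+\theta L)^2/\kappa}.\tag{6}$$

**Theorem 3.** *Let the target be reachable and $0<k_{\rm i}\le k_{\rm i}^*(\lambda_{\rm m}(K)/2)$. Here $G$ may be any compact set.*

*(a) With a nearest-point decoder and either saturation, every regulated state is stable.*

*(b) With a nearest-point decoder and radial saturation, every solution converges. With elementwise saturation, this holds from any prescribed bounded set of initial states once $\upsilon$ is small enough.*

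*(c) With radial saturation and a decoder of excess at most $\delta$,*

$$\limsup_{T\to\infty}\frac1T\int_0^T|\sigma(e)|^2\,dt\le\frac{4k_{\rm p}\,\delta}{\lambda_{\rm m}(K)\,k_{\rm i}k_{\rm d}} .$$

*Proof.* See Appendix B. We apply Lemma 1 to a low-pass filtered copy of the commanded force. ∎

The gain bound does not involve $g$, $m$ or the target. Part (c) shows that the relevant error is $|\tau-g(\eta(\tau))|^2$ over all commanded forces. This composes the two maps in the opposite order to the loss in [1].

**The elementwise saturation.** Call $K$ *diagonally dominant* if $K_{ii}\ge\sum_{j\ne i}|K_{ij}|$ for all $i$.

**Theorem 4.** *Fix a CON and $\upsilon,k_{\rm p},k_{\rm d}>0$. Use elementwise saturation and a nearest-point decoder.*

*(a) If $K$ is diagonally dominant, then for every $g$ and all sufficiently small $k_{\rm i}>0$, every solution converges for every reachable target.*

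*(b) Otherwise, there are a linear single-input map $g$ and a reachable target such that, for every $k_{\rm i}>0$, some solution has constant nonzero error.*

*Proof.* See Appendix B. ∎

## 4 What continuous decoders cannot do

If $G$ is convex, it lies in an affine subspace of dimension at most $m$, because $g$ is Lipschitz. Any input map with a curved image therefore has nonconvex $G$.

**Theorem 5.** *Let $\eta$ be an exact decoder.*

*(a) Suppose $\eta$ is continuous and $G$ is nonconvex. Then $\eta$ is not a nearest-point decoder. For $k_{\rm i}=0$ and any $k_{\rm p}>0$, some CON and some reachable target have a rest point different from the target.*

*(b) Suppose $\eta$ is locally Lipschitz and is not a nearest-point decoder. Then some CON and target have a regulated state that is unstable for all $k_{\rm p},k_{\rm d}\ge0$ and $k_{\rm i}>0$, with either saturation.*

*Proof.* (a) Suppose that $(\Pi(\tau)-\gamma)\cdot(\tau-\gamma)\ge0$ for all $\tau\in\mathbb R^n$ and $\gamma\in G$. Given $y\in\mathbb R^n$, Brouwer's theorem provides $\tau=3y-2\Pi(\tau)$, since $\Pi$ is continuous and bounded. With $p=\Pi(\tau)$, our assumption reads $3(p-\gamma)\cdot(y-p)+|p-\gamma|^2\ge0$. Hence

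$$|y-\gamma|^2\ge|y-p|^2+\tfrac13|p-\gamma|^2\qquad\text{for all }\gamma\in G.$$

Every $y$ thus has a unique nearest point in $G$. By the Bunt–Motzkin theorem [14], a closed subset of $\mathbb R^n$ with this property is convex, a contradiction.

So monotonicity fails for a pair with $\tau_1=\gamma\in G$. Apply the construction in the proof of Theorem 2 to this pair. Equation (5) gives $z^{\rm d}=z_1$, which is reachable, and $z_2$ is a second rest point.

(b) By Theorem 1, the locally Lipschitz map $\Pi$ is not monotone. Its derivative therefore cannot have a positive semidefinite symmetric part almost everywhere. Choose a differentiability point $\zeta_0$, with derivative $S$, and a vector $\nu$ with $\nu\cdot S\nu<0$.

By (4) and scaling, there are $H\succ I$ and $\lambda>0$ with $H\nu=-\lambda S\nu$. Take

$$M=D=H,\qquad K=H-I,\qquad z^{\rm d}=K^{-1}\Pi(\zeta_0),\qquad b=-z^{\rm d}.$$

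Then $(0,0,\zeta_0)$ is a regulated state and $\nabla^2U(z^{\rm d})=H$. The linearized loop has a solution with $e=\exp(st)\nu$ whenever

$$\lambda s(s^2+s+1)=k_{\rm d}s^2+k_{\rm p}s+k_{\rm i}.$$

This equation has a positive root. Lemma 3 in Appendix C gives instability. ∎

**Decoders tailored to one network.** Knowing the network does not always remove the obstruction, even if the gains may be matrices. Let $Z(u)=(\nabla U)^{-1}(g(u))$ be the steady state under the constant input $u$.

**Theorem 6.** *Fix a CON and an injective $C^2$ map $g$ on $\mathcal U=[u_-,u_+]$. Suppose that $\ell\cdot Z(u)$ is not monotone in $u$ for any $\ell\ne0$. Then, for every locally Lipschitz exact decoder and all gain matrices $K_{\rm p},K_{\rm d},K_{\rm i}$ with $K_{\rm i}$ invertible, some reachable target has an unstable regulated state.*

*Proof.* See Appendix C. Stability would make each superlevel set of $\eta$ invariant under a ray of translations, and these translations can be composed to carry $g(u_+)$ to $g(u_-)$. ∎

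For example, take any CON with $n=2$ and unforced equilibrium $\bar z$. Let $g=\nabla U\circ Z$, where $Z(u)=\bar z+(\sin u,\,1-\cos u)$ for $|u|\le2$. The tangent of this arc turns through more than $\pi$, so Theorem 6 applies. By Theorem 3, the nearest-point decoder with radial saturation regulates the same plant globally and stably.

## 5 Conclusion and Limitations

**Conclusion.** Reconstructing the input does not determine a usable forcing decoder when the latent space is underactuated. Requiring stability for every CON does determine it, up to ties: the decoder must select a nearest attainable force. This choice also supports integral control for arbitrary compact force sets. It is necessarily discontinuous when that set is nonconvex.

**Limitations.** We treat the CON as the plant and do not model encoder error. The positive results use scalar gains with $k_{\rm p},k_{\rm d}>0$, so they do not cover the setting $k_{\rm p}=0$ of one experiment in [1]. The bound (6) is sufficient, and we do not claim it is optimal. Nearest-point search is a nonconvex problem in $m$ variables, and the resulting input can chatter.

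Theorems 4(b), 5(b) and 6 involve particular integrator values, which we do not show to be reached from the standard initialization. Theorem 6 covers only one input. We report no experiments.

## A Appendix on the proof of Theorem 1

A monotone map defined on all of $\mathbb R^n$ is locally bounded and, by Mignot's theorem, differentiable almost everywhere (see [15]).

**Step 1: The derivative is symmetric.** Let $\tau_0,\dots,\tau_r=\tau_0$ be a closed polygon. Put $p_j=\Pi(\tau_j)$ and $\Delta_j=p_{j+1}-p_j$. Since $\Pi(p_{j+1})=p_{j+1}$, monotonicity for the pair $(\tau_j,p_{j+1})$ gives

$$\Delta_j\cdot\tau_j\le\Delta_j\cdot p_{j+1}=\tfrac12\big(|p_{j+1}|^2-|p_j|^2+|\Delta_j|^2\big).$$

Summing and using $\sum_j\Delta_j=0$, we obtain for every $\tau$

$$\sum_j(\tau_j-\tau)\cdot\Delta_j\le\tfrac12\sum_j|\Delta_j|^2 .$$

Suppose $\Pi$ has derivative $S$ at $\tau$. Set $\tau_j=\tau+\epsilon x_j$, divide by $\epsilon^2$ and let $\epsilon\to0$:

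$$\sum_jx_j\cdot S(x_{j+1}-x_j)\le\tfrac12\sum_j|S(x_{j+1}-x_j)|^2 .$$

Take $x_j=a\cos(2\pi j/r)+a'\sin(2\pi j/r)$ and let $r\to\infty$. The right side tends to zero and the left side tends to $\pi(a\cdot Sa'-a'\cdot Sa)$. Exchanging $a$ and $a'$ shows that $S=S^{\rm T}$.

**Step 2: The distributional curl vanishes.** We use an area estimate of the kind studied in [15]. Let $\Pi^\epsilon$ be a standard mollification of $\Pi$. It is smooth, monotone, and locally bounded uniformly in $\epsilon\le1$. For $i\ne j$, put $\omega_\epsilon=\frac12(\partial_j\Pi^\epsilon_i-\partial_i\Pi^\epsilon_j)$.

Freeze all coordinates except $i$ and $j$. The planar map $F=(\Pi^\epsilon_i,\Pi^\epsilon_j)$ is monotone, so $\mathrm{id}+F$ is injective. If $A\succeq0$ is the symmetric part of $\nabla F$, then

$$\det(I+\nabla F)=\det(I+A)+\omega_\epsilon^2\ge\omega_\epsilon^2 .$$

The integral of $\omega_\epsilon^2$ over a square is thus at most the area of the square's image under $\mathrm{id}+F$. This area is bounded uniformly in $\epsilon$ and locally uniformly in the frozen coordinates. By Fubini's theorem, $\omega_\epsilon$ is bounded in $L^2_{\rm loc}(\mathbb R^n)$.

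At every differentiability point of $\Pi$ we have $\nabla\Pi^\epsilon\to\nabla\Pi$. Step 1 therefore gives $\omega_\epsilon\to0$ almost everywhere. By uniform integrability, $\omega_\epsilon\to0$ in $L^1_{\rm loc}$. Hence $\partial_j\Pi_i=\partial_i\Pi_j$ as distributions.

**Step 3: A convex potential.** Each $\Pi^\epsilon$ is now the gradient of a convex function that vanishes at the origin. These functions are locally uniformly Lipschitz. A subsequence converges to a convex $P$ with $\nabla P=\Pi$ almost everywhere.

Fix any $\tau$. Monotonicity gives $(\nabla P(x)-\Pi(\tau))\cdot(x-\tau)\ge0$ for almost every $x$. Integrating along almost every ray from $\tau$, and using continuity, gives $P(x)\ge P(\tau)+\Pi(\tau)\cdot(x-\tau)$ for all $x$. Thus $\Pi(\tau)\in\partial P(\tau)$.

**Step 4: Nearest points.** For $\gamma\in G$, put $c(\gamma)=P(\gamma)-\frac12|\gamma|^2$. Since $\gamma\in\partial P(\gamma)$,

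$$P(\tau)\ge\gamma\cdot\tau-\tfrac12|\gamma|^2+c(\gamma).\tag{7}$$

Equality holds for $\gamma=\Pi(\tau)$, because this vector is a subgradient both at $\tau$ and at $\gamma$. So $\Pi(\tau)$ minimizes $\frac12|\tau-\gamma|^2-c(\gamma)$ over $G$.

Taking $\tau=\gamma'\in G$ in (7), and then exchanging the two points, gives $|c(\gamma)-c(\gamma')|\le\frac12|\gamma-\gamma'|^2$. Divide a path in $G$ of length $l$ into $r$ pieces of equal length. The values of $c$ at its ends differ by at most $l^2/(2r)$, for every $r$. So $c$ is constant when $G$ is connected by rectifiable paths, and $\Pi(\tau)$ is a nearest point. ∎

## B Appendix on saturated integral control

### B.1 A Lyapunov estimate

Let $\gamma=\nabla U(z^{\rm d})\in G$ and $\mu=k_{\rm i}/k_{\rm p}$. Define

$$N(e)=\nabla U(z)-\gamma,\qquad \tilde U(e)=U(z)-U(z^{\rm d})-\gamma\cdot e,$$

$$\psi(\xi)=\phi(\xi)-\gamma\cdot\xi+\tfrac12|\gamma|^2=\tfrac12|\xi-\gamma|^2-\tfrac12\operatorname{dist}(\xi,G)^2\ge0 .$$

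The plant is $M\dot v+Dv+N=f-\gamma$. Both saturations are smooth and 1-Lipschitz, vanish only at $0$, and satisfy $\sigma(e)=e+O(|e|^3)$.

Along a solution, define $w$ by $\theta\dot w=\sigma(e)-w$ with $w(0)=\sigma(e(0))$. Put $\xi=\zeta-k_{\rm p}e+k_{\rm i}\theta w$. Direct substitution gives

$$\dot\xi=-k_{\rm p}(v+\mu w),\qquad \tau=\xi+\theta\dot\xi .\tag{8}$$

Finally, set

$$V_0=\tfrac12v^{\rm T}Mv+\tilde U+\mu\,w\cdot(Mv-\theta N)+\psi(\xi)/k_{\rm p},\qquad V=V_0+\tfrac{\mu\theta}2\big(\|M\||\dot w|^2+\kappa|w|^2\big).$$

**Lemma 2.** *Let $0<\kappa\le\lambda_{\rm m}(K)$, $0<k_{\rm i}\le k_{\rm i}^*(\kappa)$ and $0<R\le\infty$. Suppose that the decoder has excess at most $\delta$ and that*

$$N(e)\cdot\sigma(e)\ge\kappa|\sigma(e)|^2\qquad\text{for }|e|\le R.\tag{9}$$

*Then $V\ge\frac18v^{\rm T}Mv+\frac\kappa4|e|^2$. While $|e|\le R$,*

$$\dot V\le-\tfrac12\lambda_{\rm m}(D)|v|^2-\tfrac12\mu\kappa|\sigma(e)|^2+\delta/k_{\rm d}.\tag{10}$$

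*If $\delta=0$ and $V(0)<\kappa R^2/4$, the solution converges.*

*Proof.* **Step 1: Lower bound.** Put $\Lambda=\|D\|+\theta L$. We have $\Lambda^2\ge4\lambda_{\rm m}(D)\theta L$ and $(2\|M\|+\Lambda^2/\kappa)^2\ge8\|M\|\Lambda^2/\kappa$. The gain bound therefore implies

$$\mu\theta L\le\kappa/4,\qquad\mu\theta\le1/4,\qquad\mu^2\|M\|\le\kappa/8 .$$

The Hessian bounds give $\tilde U\ge\frac\kappa2|e|^2$ and $|N|^2\le2L\tilde U$. By Young's inequality,

$$\begin{aligned}
\mu\theta|w\cdot N|&\le\tfrac{\mu\theta}2\kappa|w|^2+\tfrac14\tilde U,\\
\mu|\sigma\cdot Mv|&\le\tfrac14v^{\rm T}Mv+\tfrac14\tilde U,\\
\mu\theta|\dot w\cdot Mv|&\le\tfrac{\mu\theta}2\|M\||\dot w|^2+\tfrac18v^{\rm T}Mv .
\end{aligned}$$

Since $w=\sigma-\theta\dot w$, it follows that $V\ge\frac18v^{\rm T}Mv+\frac12\tilde U$.

**Step 2: Dissipation.** Lemma 1 and (8) give $(f-\gamma)\cdot(v+\mu w)+\dot\psi/k_{\rm p}\le\delta/k_{\rm d}$. Substituting the plant equation yields

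$$\dot V_0\le-v^{\rm T}Dv-\mu N\cdot\sigma+\mu\,\dot w\cdot Mv-\mu\,w\cdot\big(D+\theta\nabla^2U(z)\big)v+\delta/k_{\rm d}.$$

The two cross terms add up to at most

$$\tfrac\mu2\|M\|\big(|\dot w|^2+|v|^2\big)+\tfrac\mu2\big(\kappa|w|^2+\Lambda^2|v|^2/\kappa\big).$$

The equation for $w$ gives

$$\theta\tfrac d{dt}|\dot w|^2\le|v|^2-|\dot w|^2,\qquad\theta\tfrac d{dt}|w|^2\le|\sigma|^2-|w|^2 .$$

Combining these with (9),

$$\dot V\le-\Big(\lambda_{\rm m}(D)-\mu\|M\|-\frac{\mu\Lambda^2}{2\kappa}\Big)|v|^2-\frac{\mu\kappa}2|\sigma|^2+\frac\delta{k_{\rm d}} .$$

The gain bound now gives (10).

**Step 3: Convergence of the error.** Let $\delta=0$ and $V(0)<\kappa R^2/4$. Steps 1 and 2 keep $|e|<R$ and show that $e,v$ are bounded and $v,\sigma(e)\in L^2$. On bounded sets, $|\sigma(e)|$ is at least a positive multiple of $|e|$, so $e\in L^2$. Since $G$ is compact, $\dot v$ is bounded. Barbalat's lemma gives $e,v\to0$.

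**Step 4: Boundedness of the integrator.** Put $y=\zeta-\gamma$, $q=Mv+De$ and $H=\nabla^2U(z^{\rm d})$. The remainder $\rho=H\sigma(e)-N(e)$ is $O(|e|^2)$, so $\rho\in L^1$. Since $\dot q=f-\gamma-N$,

$$\frac d{dt}\Big(\frac{y^{\rm T}Hy}{2k_{\rm i}}-y\cdot q\Big)=-y\cdot(f-\gamma)-y\cdot\rho+k_{\rm i}\,\sigma\cdot q .$$

Inequality (3) gives $(\tau-\gamma)\cdot(f-\gamma)\ge0$. Hence

$$-y\cdot(f-\gamma)\le-(k_{\rm p}e+k_{\rm d}v)\cdot(M\dot v+Dv+N).$$

The integral of the right side over $[0,t]$ is bounded uniformly in $t$, by integration by parts and $e,v\in L^2\cap L^\infty$. Therefore $|y(t)|^2\le C(1+\max_{[0,t]}|y|)$ with $C$ independent of $t$. So $y$ is bounded. ∎

### B.2 Proof of Theorem 3

Take $\kappa=\lambda_{\rm m}(K)/2$. For the radial saturation, $N\cdot\sigma\ge\lambda_{\rm m}(K)|e||\sigma|$, so (9) holds with $R=\infty$. Lemma 2 gives global convergence, and integrating (10) gives (c).

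For the elementwise saturation, the hyperbolic part of $N$ contributes nonnegatively to $N\cdot\sigma$. Since $|\sigma(e)-e|\le\upsilon^2|e|^3/3$,

$$N\cdot\sigma\ge\big(\lambda_{\rm m}(K)-\tfrac13\|K\|\upsilon^2|e|^2\big)|e|^2 .$$

So (9) holds with $R=\upsilon^{-1}\sqrt{\lambda_{\rm m}(K)/\|K\|}$. We have $\dot w(0)=0$ and $|w(0)|\le|e(0)|$, so $V(0)$ is bounded on bounded sets of initial states, uniformly in $\upsilon$. Taking $\upsilon$ small completes (b).

At a regulated state, $\gamma$ is a nearest point to $\zeta_0$, so $\psi(\zeta_0)=0$. Thus $V(0)\to0$ as the initial state approaches it. Lemma 2 then gives $|e(t)|^2\le4V(0)/\kappa$, which proves (a). ∎

### B.3 Proof of Theorem 4

(a) Put $s_{ij}=\operatorname{sign}K_{ij}$. As in the theory of repeated nonlinearities [16],

$$Ke\cdot\sigma=\sum_i\Big(K_{ii}-\sum_{j\ne i}|K_{ij}|\Big)e_i\sigma_i+\sum_{i<j}|K_{ij}|(e_i+s_{ij}e_j)(\sigma_i+s_{ij}\sigma_j)\ge0,$$

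because the scalar saturation is odd and increasing. For scalars $a$ and $x$, the ratio

$$\frac{\tanh(a+x)-\tanh a}{\tanh(\upsilon x)/\upsilon}$$

extends to a continuous positive function on $\mathbb R\times[-\infty,\infty]$. Over all reachable targets, the values $a=z^{\rm d}_i+b_i$ form a compact set. The ratio therefore has a positive lower bound. So (9) holds with $R=\infty$ and one $\kappa\in(0,\lambda_{\rm m}(K)]$ for all these targets. Lemma 2 applies.

(b) Suppose that row $i$ violates dominance. Let $x_i=1$ and $x_j=-\epsilon s_{ij}$ for $j\ne i$. For small $\epsilon>0$,

$$Kx\cdot\operatorname{sign}x=K_{ii}-\sum_{j\ne i}|K_{ij}|+O(\epsilon)<0 .$$

Take the unforced equilibrium as the target. As $t\to\infty$, the quantity $N(tx)\cdot\sigma(tx)/t$ tends to $Kx\cdot\operatorname{sign}x/\upsilon$. Hence some $e^*$ satisfies $N(e^*)\cdot\sigma(e^*)<0$.

Set $\beta=N(e^*)$ and $g(u)=\beta u$ on $[-1,1]$. The nearest-point decoder returns $u=1$ whenever $\beta\cdot\tau\ge|\beta|^2$. Start in this half-space with $e=e^*$ and $v=0$. The plant stays at rest, and $\beta\cdot\dot\tau=-k_{\rm i}\,\beta\cdot\sigma(e^*)>0$ keeps $u=1$. So $e\equiv e^*\ne0$. ∎

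## C Appendix on instability with continuous decoders

### C.1 Linearized instability

We need Chetaev's argument [13] in a form that concerns the error $e$ and uses differentiability at only one point.

**Lemma 3.** *Suppose that the closed-loop vector field is locally Lipschitz and is differentiable at a regulated state. If its Jacobian $J$ there has a real eigenvalue $s>0$, then that state is unstable.*

*Proof.* Let $x$ be the deviation from the regulated state. Choose $\alpha\in(0,s)$ that is not the real part of any eigenvalue. Solving Lyapunov equations on the stable and unstable subspaces of $J-\alpha I$ gives a symmetric $Q$ with

$$Q(J-\alpha I)+(J-\alpha I)^{\rm T}Q\succeq2I .$$

The form $q(x)=x^{\rm T}Qx$ is positive on an eigenvector for $s$. On some ball $|x|\le r$, it satisfies $\dot q\ge2\alpha q+|x|^2$.

Solutions starting at smaller and smaller multiples of this eigenvector leave the ball at times tending to infinity. A limit of their exit points defines a solution on $(-\infty,0]$ with $|x|\le r$, $q\ge0$ and $|x(0)|=r$. It satisfies $\int_{-\infty}^0|x|^2dt\le q(x(0))$, so $x(t)\to0$ as $t\to-\infty$.

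Its error is not identically zero, since otherwise $v=0$ and $\zeta$ would be constant. Initial states arbitrarily close to the regulated state therefore reach one fixed nonzero error. ∎

### C.2 Proof of Theorem 6

Suppose that all regulated states are stable, and write $a(u)=K_{\rm i}Z'(u)$.

**Step 1: A sign condition.** This is the classical condition on the steady-state gain under integral control [17]. Let $\eta$ be differentiable at $\zeta$, with $u=\eta(\zeta)\in(u_-,u_+)$. For the target $Z(u)$, the state $(0,0,\zeta)$ is regulated. Put $H=\nabla^2U(Z(u))$ and

$$\nu(s)=(Ms^2+Ds+H)^{-1}g'(u),\qquad\chi(s)=s+\nabla\eta(\zeta)\cdot(K_{\rm i}+sK_{\rm p}+s^2K_{\rm d})\,\nu(s).$$

Every positive root of $\chi$ is an eigenvalue of the linearized loop, with error component $\nu(s)$. We have $\chi(0)=\nabla\eta(\zeta)\cdot a(u)$, and $\chi(s)\to\infty$ as $s\to\infty$. Lemma 3 therefore forces

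$$\nabla\eta(\zeta)\cdot a(\eta(\zeta))\ge0 .\tag{11}$$

At a differentiability point with $\eta=u_\pm$, the gradient vanishes. So (11) holds almost everywhere.

**Step 2: Invariance of superlevel sets.** Fix $u$ and let $h(t)=\eta(\tau+ta(u))-u$. The function $a$ is Lipschitz. For almost every $\tau$, (11) therefore gives $\dot h\ge-C|h|$ for almost every $t$, with $C$ uniform on bounded sets of $(\tau,t)$. Hence $h(t)\ge h(0)\exp(-Ct)$ whenever $h(0)>0$. By continuity, for all $\tau$ and all $t\ge0$,

$$\eta(\tau)>u\quad\Longrightarrow\quad\eta(\tau+ta(u))>u .\tag{12}$$

**Step 3: Contradiction.** By hypothesis, the vectors $Z'(u)$ with $u_-<u<u_+$ lie in no closed half-space through the origin. Since $K_{\rm i}$ is invertible, neither do the vectors $a(u)$. Their nonnegative combinations therefore fill $\mathbb R^n$. Write

$$g(u_-)-g(u_+)=\sum_{j=1}^rt_j\,a(u_j),\qquad t_j\ge0,\qquad u_+>u_1>\dots>u_r>u_- .$$

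Start at $g(u_+)$, where $\eta=u_+$, and add these terms in order. By (12), $\eta>u_j$ after the $j$th translation. At the end, $\eta(g(u_-))>u_r>u_-$. This contradicts exactness, because $g$ is injective. ∎
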